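\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[left=3.2cm,right=3.2cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\disc}{\overline{\mathbb{D}}}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp limits on the accuracy of frequency-domain bias criteria for
output error pseudo-linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018, B. Vau and H. Bourl\`es proposed a criterion for the limit models of
pseudo-linear regression (PLR) algorithms. It is the criterion of prediction
error methods (PEM) with an additional weight $|Q|^2$, where $Q$ is the model
denominator in the simplest case. We determine how accurate such a criterion can
be for scalar output error schemes, in open and closed loop, as the unmodelled
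dynamics tend to zero around a minimal model. For a given weight, we compute
exactly the worst factor, over these dynamics and over the excitation spectrum,
by which a stationary point of PLR misses the minimum. The weights $|Q|^2$ and
$1$ give the same factor. If the largest phase $\alpha$ of $Q$ is less than
$\pi/2$, the weight $|Q|$ is optimal and gives $1/\cos^2\alpha$; otherwise no
weight gives a finite factor. If $Q\not\equiv1$, $|Q|$ is smallest at zero
frequency and the controller has no integrator, PEM can be more accurate than
PLR over the whole frequency range at once. Finally, for the unfiltered
closed-loop scheme under white excitation, the factor for $|Q|^2$ is bounded
over all models and controllers with $\alpha\le\beta$, whatever their orders, if
and only if $\beta<\pi/8$.
\end{abstract}

\section{Introduction}

When the system is not in the model set, the limit model of a prediction error
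method (PEM) minimizes a weighted integral of the squared misfit, and the weight
tells the user which frequencies are favoured \cite{WL}. Pseudo-linear
regression (PLR) algorithms solve a correlation equation instead, and it is not
obvious that any such integral describes them. Karimi and Landau \cite{KL} used
the PEM integral for the closed-loop output error (CLOE) algorithm and its
variants. Vau and Bourl\`es \cite{VB18} replaced it by the variance of an
``equivalent prediction error''. This multiplies the PEM weight by $|Q|^2$,
where $1/Q$ is the transfer function that appears in the positive real
convergence condition. They concluded that PLR is the more accurate method at
high frequency. They have since pointed out, crediting X. Bombois, that the
formula is exact only for a system in the model set \cite{VB26b}, and they
retain it as an approximation when the bias is small in a sense specified in
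\cite{VB26}. (We know \cite{VB26} from its abstract and from the account in
\cite{VB26b}; nothing below depends on it.)

When the bias is small, all reasonable models are close to one another. A
criterion describes the \emph{distribution} of the bias only if PLR comes close
to its minimum on the scale of that minimum. We therefore study the ratio of the
two values, whose worst limit we call the loss factor. In section 3 it is
computed for every weight, the excitation spectrum being arbitrary. The criteria
of \cite{KL} and \cite{VB18} turn out to be tied. The geometric mean of their
weights is optimal, and its loss factor is finite exactly when $1/Q$ is strictly
positive real. We also construct experiments in which PLR is beaten at all
frequencies at once by a factor arbitrarily close to the largest possible one.
Under the additional assumptions of Theorem \ref{t2}, the better model is the
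PEM model. Section 4 deals with unfiltered CLOE under white excitation, the
setting of the simulations in \cite{VB18}. There the criterion of \cite{VB18} is
remarkably accurate when the phase of $Q$ is small, but it has no uniform
guarantee once this phase is allowed to reach $\pi/8$. Section 5 contains
examples in closed form.

Other work on reduced-order PLR concerns boundedness \cite{AJ}, existence of
stationary points \cite{RMA} and, for ARMAX models, their non-uniqueness
\cite{Ga}. The upper bound in section 3 combines Landau's error equation
\cite{LLMK} with a standard Galerkin argument. Factors of the form
$1/(1-\delta^2)$ are familiar for projected fixed-point equations (see
\cite{MPW} and its references), and our $\delta$ is the operator sine of
\cite{GR}. Section 4 uses the idea of Helson and Szeg\H{o} \cite{HS} of bounding
an angle between subspaces by the phase of an analytic function. The
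contributions of the present paper are the matching constructions for each
model, controller and weight, the comparison with PEM, and the threshold
$\pi/8$. Our lower bounds place no restriction on the order of the unmodelled
dynamics, of the spectrum or, in section 4, of the controller. As in
\cite{VB18}, we study stationary points, not the convergence of the recursion.
ARMAX schemes are not treated.

\section{Output error schemes and their frequency-domain criteria}

We write $z$ for the backward shift $q^{-1}$ and $\disc$ for the closed unit
disc. Polynomials and transfer functions have real coefficients. \emph{Monic}
means equal to $1$ at $z=0$, and \emph{stable} means rational without poles in
$\disc$. The mean of $f(e^{i\omega})$ over the unit circle is written $\int f$.
It is real when $f(\bar z)=\overline{f(z)}$, which is always the case below. A
\emph{spectrum} is a continuous, even, strictly positive function on the circle.

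The model is $G_\theta=B_\theta/A_\theta$, with
\[
A_\theta=1+a_1z+\dots+a_{n_a}z^{n_a},\qquad B_\theta=b_1z+\dots+b_{n_b}z^{n_b},
\]
where $n_a,n_b\ge1$, $N=n_a+n_b$ and
$\theta=(a_1,\dots,b_{n_b})\in\mathbb R^N$. The controller is $R/S$, where $R,S$
are polynomials and $S$ is monic. The only zero that $S$ may have on the unit
circle is $z=1$ (integral action). Open loop is the case $R=0$, $S=1$. Put
\[
P_\theta=A_\theta S+B_\theta R,\qquad h_\theta=S/P_\theta,\qquad
T_\theta=B_\theta h_\theta ,
\]
and let $\Theta$ be the open set of those $\theta$ for which $P_\theta$ has no
zero in $\disc$.

The true system $G$ is rational, strictly causal and stabilized by the
controller. An excitation $r_u$ with spectrum $\Phi$ is added to its input, and
the output noise is uncorrelated with $r_u$. Let $S_{yp}=(1+GR/S)^{-1}$ and
$T=GS_{yp}$. The transfer function from $r_u$ to the prediction error
$\varepsilon$ is the \emph{misfit}
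\[
E_\theta=T-T_\theta ,
\]
which equals $G-G_\theta$ in open loop.

The parameter adaptation algorithm is fed with the regressor filtered by $S/D$,
denoted by $\phi_f$. Either $D=S$ (no filtering: OLOE and CLOE), or $D$ is a
fixed monic polynomial without zeros in $\disc$ (F-OLOE and F-CLOE); see
\cite{LLMK,VB18}. The transfer function from $r_u(t+1)$ to $\phi_f(t)$ is
\[
\psi_\theta=\frac SD\,h_\theta\,
[-zB_\theta,\dots,-z^{n_a}B_\theta,\ zA_\theta,\dots,z^{n_b}A_\theta]^T .
\]
A \emph{stationary point} is a $\hth\in\Theta$ at which
$\mathbf E[\varepsilon(t+1)\phi_f(t)]=0$, that is
\begin{equation}\label{stat}
\int E_{\hth}\,\overline{\psi_{\hth}}\,\Phi=0 .
\end{equation}

Let $Q_\theta=P_\theta/D$. This is the ratio $Q/Q_f$ of \cite{VB18}, and it
equals $A_\theta$ for OLOE. For $0\le s\le2$ put
\[
J_s(\theta)=\int|Q_\theta|^s\,|E_\theta|^2\,\Phi .
\]
Then $J_0$ is the PEM criterion. Since
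$Q_\theta E_\theta=(S/D)A_\theta(G-G_\theta)S_{yp}$, the criterion $J_2$ is the
one assigned to output error PLR in Tables 3 and 6 of \cite{VB18}.

We now fix a nominal model $\theta_0\in\Theta$ and write $A,B,P,h,Q,T_0$ for the
corresponding quantities. Let $\Pol$ be the real span of $z,\dots,z^N$. We
assume that $\theta_0$ is \emph{minimal}, meaning that the affine map
\[
\theta\mapsto p_\theta=B_\theta A-A_\theta B
\]
is a bijection of $\mathbb R^N$ onto $\Pol$ (the Sylvester matrix is
invertible). Direct computation, which does not use minimality, gives Landau's
error equation in the form
\begin{equation}\label{landau}
T_\theta-T_0=hh_\theta p_\theta,\qquad
(\theta-\theta_0)^T\psi_\theta=Q\,(T_\theta-T_0).
\end{equation}
Because $S/D=Qh$, the entries of $\psi_\theta$ belong to $Qhh_\theta\Pol$. They
span this space when $\theta$ is minimal.

The possible true systems are given by the dual Youla parameterization
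\cite{HFK}:
\[
T=T_0+h^2\Delta,\qquad \Delta\text{ stable},\quad\Delta(0)=0 .
\]
Indeed, the first identity in \eqref{landau} holds for a stabilized system of
any order. Conversely $G=(PB+S\Delta)/(PA-R\Delta)$ is stabilized by $R/S$ and
yields this $T$. A \emph{small-bias sequence} is a sequence of experiments
$(\Delta_n,\Phi_n)$ such that $\|\Delta_n\|_\infty\to0$ and $\Phi_n$ converges
uniformly to a spectrum. The index $n$ is omitted from $E_\theta$ and from the
criteria.

Finally, let
\[
\alpha=\sup_{0<\omega\le\pi}|\arg Q(e^{i\omega})|\in[0,\pi].
\]
The function $1/Q$ is stable and monic. Thus $\int1/Q=1$, and $\re Q>0$ on some
interval of frequencies. If $\alpha<\pi/2$, the Poisson formula shows that $1/Q$
maps $\disc$ into the sector $|\arg|\le\alpha$. It then has no zero in $\disc$,
since near a zero its argument would cover an open interval of length at least
$\pi$. Hence $\alpha<\pi/2$ if and only if $1/Q$ is strictly positive real, and
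$\alpha=0$ if and only if $Q\equiv1$.

\section{Accuracy of bias criteria under arbitrary excitation}

\subsection{Loss factor of a criterion}

A \emph{weight} is a family of positive, even, measurable functions
$W_\theta(\omega)$, defined for $\theta$ near $\theta_0$, with the following
properties: $W=W_{\theta_0}$ is continuous on $(0,\pi]$, $W|h|^4$ is bounded,
and $W_\theta/W\to1$ uniformly as $\theta\to\theta_0$. The families
$|Q_\theta|^s$, $0\le s\le2$, are weights. The associated criterion is
\[
J_W(\theta)=\int W_\theta|E_\theta|^2\Phi .
\]
The \emph{loss factor} $K(W)$ is the infimum of the constants $K$ such that
\[
J_W(\hth_n)\le K\,J_W(\theta_n)\quad\text{for all large }n,
\]
for every small-bias sequence, all stationary points $\hth_n\to\theta_0$ and all
competitors $\theta_n\to\theta_0$. It is $+\infty$ if there is no such constant.
Thus $K(W)=1$ means that PLR minimizes $J_W$ to leading order.

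For a complex function $f$ we put
\[
\delta(f)=\inf_{c\in\mathbb R}\ \sup_{0<\omega\le\pi}|1-cf(e^{i\omega})|\in[0,1].
\]

\begin{lemma}\label{l1}
For every true system, every spectrum and every stationary point $\hth$, however
large the bias,
\[
\bigl(1-\delta(Q/W)^2\bigr)\int W|E_{\hth}|^2\Phi\le\int W|E_{\theta_0}|^2\Phi .
\]
In particular, if $\alpha<\pi/2$,
\begin{equation}\label{cosbound}
\cos^2\!\alpha\int|Q|\,|E_{\hth}|^2\Phi\le\int|Q|\,|E_{\theta_0}|^2\Phi .
\end{equation}
\end{lemma}

\begin{proof}
Let $E=E_{\hth}$ and $U=T_{\hth}-T_0$, so that $E_{\theta_0}=E+U$. By
\eqref{stat} and \eqref{landau}, $\int E\,\overline{QU}\,\Phi=0$. In the inner
product of $L^2(W\Phi)$ we therefore have
$\langle E,U\rangle=\langle E,(1-cQ/W)U\rangle$ for every real $c$. Hence
$|\langle E,U\rangle|\le\delta\|E\|\|U\|$ with $\delta=\delta(Q/W)$, and
\[
\|E+U\|^2\ge\|E\|^2-2\delta\|E\|\|U\|+\|U\|^2\ge(1-\delta^2)\|E\|^2 .
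\]
If $\alpha<\pi/2$, the choice $c=\cos\alpha$ gives
$\delta(Q/|Q|)\le\sin\alpha$.
\end{proof}

The next lemma shows that, for the criteria $J_s$, the loss factor compares PLR
with the global minimum. It also shows that, under positive realness, the lower
bounds below do not come from a spurious stationary point.

\begin{lemma}\label{l2}
Along a small-bias sequence the following properties hold.

1) If $\theta_n\in\Theta$ and $J_s(\theta_n)\to0$, then $\theta_n\to\theta_0$.

2) For large $n$, $J_0$ is strictly convex on a fixed ball centred at
$\theta_0$.

3) If $\alpha<\pi/2$, then for large $n$ there is exactly one stationary point
in $\Theta$. It tends to $\theta_0$, and at this point the Jacobian of the left
side of \eqref{stat} has a negative definite symmetric part.
\end{lemma}

\begin{proof}
1) Let $d=|\theta-\theta_0|$. We have
$E_\theta=h^2(\Delta_n-p_\theta P/P_\theta)$, and $|P_\theta/P|\le C(1+d)$ on
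the circle. By minimality, any norm of $p_\theta$ is comparable to $d$. Since
$s/2-1\le0$, the triangle inequality gives constants $c',C'>0$ such that
\[
J_s(\theta)^{1/2}\ge(1+d)^{s/2}
\Bigl(\frac{c'd}{1+d}-C'\|\Delta_n\|_\infty\Bigr).
\]
This proves the claim.

2) For $\Delta=0$ and the limit spectrum $\Phi$, the Hessian form of $J_0$ at
$\theta_0$ is $\xi\mapsto2\int|h^2p_{\theta_0+\xi}|^2\Phi$, which is positive
definite. The Hessian depends continuously on $(\theta,\Delta,\Phi)$.

3) By \eqref{cosbound} and 1), any sequence of stationary points tends to
$\theta_0$. Let $f(\theta)$ be the left side of \eqref{stat}. For $\Delta=0$ and
$\xi\ne0$,
\[
\xi^Tf'(\theta_0)\xi=-\int|h^2p_{\theta_0+\xi}|^2(\re Q)\,\Phi<0 .
\]
By continuity, the symmetric part of $f'$ is uniformly negative definite on a
fixed ball for large $n$, so $f$ has at most one zero there. Since
$f(\theta_0)\to0$, the field $f$ eventually points inwards on the boundary of
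the ball, and it has a zero by Brouwer's theorem.
\end{proof}

For the lower bounds we need to turn a linear orthogonality relation into an
exact stationary point.

\begin{lemma}\label{l3}
Let $p\in\Pol$, let $g$ be stable, and let $\Phi$ be a spectrum such that
\begin{equation}\label{orth}
\int pg\,\overline{Qz^k}\,|h|^4\Phi=0,\qquad k=1,\dots,N.
\end{equation}
For small $\eta>0$ define $\hth$ by $p_{\hth}=\eta p$, and put
$U=T_{\hth}-T_0$. Consider the experiment
\[
T=T_0+(1-g)U,\qquad \Phi_\eta=|P_{\hth}/P|^2\,\Phi .
\]
Then $\hth$ is a stationary point, and
\[
E_{\hth}=-gU,\qquad E_{\theta_0}=(1-g)U,\qquad
|U|^2\Phi_\eta=\eta^2|p|^2|h|^4\Phi .
\]
If $\eta\to0$ with $\Phi$ fixed and $p,g$ uniformly bounded, these experiments
form a small-bias sequence and $\hth\to\theta_0$.
\end{lemma}

\begin{proof}
We have $U=\eta hh_{\hth}p$ and $|hh_{\hth}|^2\Phi_\eta=|h|^4\Phi$. The entries
of $\psi_{\hth}$ lie in $Qhh_{\hth}\Pol$, so \eqref{orth} implies \eqref{stat}.
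The Youla parameter is $\Delta=\eta(1-g)pP/P_{\hth}$. It is stable, vanishes at
$0$ and is $O(\eta)$.
\end{proof}

\subsection{Expression of the loss factor}

We use the elementary facts (F1)--(F3) collected in the Appendix.

\begin{theorem}\label{t1}
For every minimal nominal model, controller and filter as in section 2, and for
every weight,
\[
K(W)=\frac1{1-\delta(Q/W)^2}\in[1,+\infty].
\]
\end{theorem}

\begin{proof}
Write $\delta=\delta(Q/W)$. For the upper bound, apply Lemma \ref{l1} with the
fixed function $W$ and with $\theta_n$ in place of $\theta_0$. The ratios
$Q_{\theta_n}/Q$, $W_{\theta_n}/W$ and $W_{\hth_n}/W$ tend to $1$ uniformly. In
particular $\limsup\delta(Q_{\theta_n}/W)\le\delta$, and the bound follows.

For the lower bound, take $\rho>0$ with $\rho^2>1-\delta^2$, and let
\begin{equation}\label{pdef}
p=z+z^2+\dots+z^N .
\end{equation}
This polynomial has $N-1$ simple zeros on the circle, all different from $1$.
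Hence, for $p_1\in\Pol$, the quotient $p_1/p$ either is a real constant or has a
simple pole at one of these zeros. For $\omega\in(0,\pi)$, $z=e^{i\omega}$ and
$\gamma\in\mathbb C$, define
\begin{equation}\label{vdef}
V(\omega,\gamma)=\Bigl(W|p|^2\bigl(\rho^2|\gamma|^2-|1-\gamma|^2\bigr),\
\bigl(\re(p\gamma\,\overline{Qz^k})\bigr)_{k=1}^N\Bigr)\in\mathbb R^{1+N}.
\end{equation}
We claim that these vectors, together with $(-1,0,\dots,0)$, are positively
spanning. If not, there are $\lambda\ge0$ and $p_1\in\Pol$, not both zero, such
that
\[
2\re(p\gamma\,\overline{Qp_1})\ge
\lambda W|p|^2\bigl(\rho^2|\gamma|^2-|1-\gamma|^2\bigr)
\quad\text{for all }\omega,\gamma .
\]
The value $\lambda=0$ would force $p_1=0$, so we may take $\lambda=1$. Where
$p\ne0$, put $Y=Qp_1/(Wp)$. The inequality becomes
\[
1-2\re\bigl(\gamma(1-\overline Y)\bigr)+(1-\rho^2)|\gamma|^2\ge0 .
\]
Taking $\gamma=1/(1-\overline Y)$, or $\gamma$ large if $Y=1$, gives
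$|1-Y|^2\le1-\rho^2$. Thus $Y$ is bounded. Since $Q/W$ is continuous and nonzero
at the zeros of $p$ on the circle, $p_1/p$ is a real constant. Then
$\delta^2\le1-\rho^2$, a contradiction.

By (F1), finitely many vectors $V(\omega_j,\gamma_j)$, together with
$(-1,0,\dots,0)$, are positively spanning. After a small perturbation the
$\omega_j$ are distinct. Choose a real polynomial $g$ with
$g(e^{i\omega_j})=\gamma_j$. The function
$V(\omega,g(e^{i\omega}))|h|^4$, extended to be even, is bounded and is
continuous at each $\omega_j$. By (F2) there are rational spectra $\Phi^{(j)}$
against which its integrals are as close as we wish to
$|h(e^{i\omega_j})|^4V(\omega_j,\gamma_j)$. By (F1) again, a combination
$\Phi=\sum m_j\Phi^{(j)}$ with all $m_j>0$ satisfies \eqref{orth} and
\[
\int W|p|^2|1-g|^2|h|^4\Phi<\rho^2\int W|p|^2|g|^2|h|^4\Phi .
\]
Lemma \ref{l3} now provides a small-bias sequence with
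$J_W(\theta_0)<\rho^2J_W(\hth)$ for small $\eta$. Hence $K(W)\ge\rho^{-2}$. Let
$\rho^2$ decrease to $1-\delta^2$.
\end{proof}

\begin{corollary}\label{c1}
1) The criteria of \cite{KL} and \cite{VB18} have the same loss factor:
\[
K(1)=K(|Q|^2)=\frac1{1-\delta(Q)^2}.
\]

2) If $\alpha<\pi/2$, then, with $\kappa=\max|Q|/\min|Q|$ on the circle,
\[
\min_WK(W)=K(|Q|)=\frac1{\cos^2\alpha},\qquad
K(|Q|^2)\ge\frac{(\kappa+1)^2}{4\kappa}.
\]

3) If $\alpha\ge\pi/2$, then $K(W)=+\infty$ for every weight.
\end{corollary}

\begin{proof}
1) For $d<1$, the disc $|1-w|\le d$ is invariant under
$w\mapsto(1-d^2)/\overline w$. Hence $\delta(f)=\delta(1/\overline f)$ for any
function $f$ without zeros. It remains to note that $Q/|Q|^2=1/\overline Q$.

2) For real $c$ we have $|1-cQ/W|\ge|\sin\arg Q|$, so
$\delta(Q/W)\ge\sin\alpha$. Equality holds for $W=|Q|$, by the proof of Lemma
\ref{l1}. If $|1-cQ|\le d<1$ on the circle, then $\kappa\le(1+d)/(1-d)$. Thus
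$\delta(Q)\ge(\kappa-1)/(\kappa+1)$, and we apply 1).

3) For $c>0$ we have $|1-cQ/W|\ge\sin\min(|\arg Q|,\pi/2)$, whose supremum is
$1$. For $c\le0$ we have $|1-cQ/W|\ge1$ wherever $\re Q>0$.
\end{proof}

In particular, some weight has loss factor $1$ only when $Q\equiv1$, that is,
when the filtered regressor is the PEM gradient at $\theta_0$.

\subsection{Comparison with PEM, frequency by frequency}

One could hope to do better with a weight that depends on the experiment, or
with a criterion that is not quadratic, or to keep at least the high-frequency
advantage of PLR. The next result applies to all these possibilities, because it
compares the misfits pointwise.

\begin{theorem}\label{t2}
Let $\max(\cos\alpha,0)<\rho<1$.

1) There is a small-bias sequence with stationary points $\hth_n\to\theta_0$
such that $E_{\hth_n}\not\equiv0$ and $|E_{\theta_0}|=\rho\,|E_{\hth_n}|$ at
every frequency.

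2) Assume that $S(1)\ne0$ and that the minimum of $|Q|$ on the circle is
attained at $\omega=0$. Then there is a small-bias sequence with stationary
points $\hth_n\to\theta_0$ such that $\theta_0$ is the unique minimizer of the
PEM criterion $J_0$ on $\Theta$, $E_{\hth_n}\not\equiv0$, and
\begin{equation}\label{dom}
|E_{\theta_0}|\le\rho\,|E_{\hth_n}|\quad\text{at every frequency.}
\end{equation}

\noindent Conversely, if $0\le\rho<\cos\alpha$, then \eqref{dom} fails for every
experiment and every stationary point whose misfit is not identically zero.
\end{theorem}

\begin{proof}
The converse follows from \eqref{cosbound}.

1) Take $p$ as in \eqref{pdef}. Consider the last $N$ components of
\eqref{vdef}, with $\gamma=1/(1-\rho w)$ and $|w|=1$. Suppose that these vectors
are not positively spanning in $\mathbb R^N$. Then there is a nonzero
$p_1\in\Pol$ such that $Y=Qp_1/p$ satisfies $\re(\gamma\overline Y)\ge0$ for all
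$\omega$ and $w$. The argument of $\gamma$ covers
$[-\arcsin\rho,\arcsin\rho]$. Hence $Y$ takes its values in the closed sector
$|\arg|\le\arccos\rho<\pi/2$, on the upper half of the circle and, by
conjugation, on the lower half. This excludes a simple pole, across which the
direction of $Y$ would be reversed. Thus $Y=cQ$ with $c\ne0$, and $c>0$ because
$\re Q>0$ somewhere. It follows that $\alpha\le\arccos\rho$, a contradiction.

By (F1) we can choose finitely many pairs $(\omega_j,w_j)$ that give a
positively spanning family. For a large integer $M$, move each $\omega_j$ by at
most $\pi/M$ so that $e^{iM\omega_j}=w_j$. The family remains positively
spanning. Put
\[
g=\frac1{1-\rho z^M}.
\]
As in the proof of Theorem \ref{t1}, (F1) and (F2) yield a spectrum satisfying
\eqref{orth}. Since $|1-g|=\rho|g|$ on the circle, Lemma \ref{l3} gives the
result.

2) We first construct an example with $N+1$ spectral lines, and then smooth it.
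Here $Q$ and $h$ are continuous and nonzero on the circle. The function
$\cos\arg Q$ is positive somewhere and has infimum $\cos\alpha<\rho$, so its
value at some $\omega_0\in(0,\pi)$ lies in $(0,\rho)$.

Choose $N+1$ distinct nodes $\zeta_j$ on the circle: conjugate pairs close to
$e^{\pm i\omega_0}$ and, if $N$ is even, the point $1$. Give them positive
masses $\nu_j$, equal on conjugate nodes, with $\sum\nu_j=1$ and with a small
mass at the point $1$ if it is used. The real number $m=\sum\nu_j/Q(\zeta_j)$ is
then close to $\re(1/Q(e^{i\omega_0}))$. Since
$|Q(1)|\le|Q(e^{i\omega_0})|$, we can arrange that
\[
0<m\,|Q(\zeta_j)|<\rho\quad\text{for all }j .
\]

Let $\mathcal V$ be the real space, of dimension $N+1$, of the functions on the
nodes with $f(\bar\zeta)=\overline{f(\zeta)}$. Restriction identifies $\Pol$
with the hyperplane
\[
\sum_j\lambda_jf(\zeta_j)=0,\qquad
\lambda_j=\frac1{\zeta_j\prod_{l\ne j}(\zeta_j-\zeta_l)},
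\]
on which the divided difference of order $N$ of $f/z$ vanishes. Define
$x,y\in\mathcal V$ and a positive measure $\mu$ on the nodes by
\[
x_j=\frac{\nu_j}{\lambda_j\overline{Q(\zeta_j)}},\qquad
y_j=-\frac{m\nu_j}{\lambda_j},\qquad
\mu\{\zeta_j\}=\frac{|\lambda_j|^2}{\nu_j}.
\]
As $\sum\lambda_j(x_j+y_j)=0$, the function $x+y$ is the restriction of some
$p_*\in\Pol$. Moreover $|y_j|<\rho|x_j|$, so $p_*(\zeta_j)\ne0$. By (F3) there
is a real polynomial $\sigma$ with $\sigma(\zeta_j)=y_j/x_j$ and
$\|\sigma\|_\infty<\rho$. The stable function $g_*=1/(1+\sigma)$ satisfies
$|1-g_*|<\rho|g_*|$ on the circle. On the nodes, $p_*g_*=x$ and $p_*(1-g_*)=y$.

For $r<1$ let $\mu_r$ be the measure whose density is the Poisson integral of
$\mu$ at radius $r$, and let $\mu_1=\mu$. Consider the $2N$ equations
\begin{equation}\label{two}
\int pg\,\overline{Qz^k}\,d\mu_r=0,\qquad
\int p(1-g)\,\overline{z^kP_{\hth}/P}\;d\mu_r=0,\qquad k=1,\dots,N,
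\end{equation}
where $p_{\hth}=\eta p$. The unknowns are $p\in\Pol$ and $g$, with $g-g_*$ a
real polynomial of degree at most $N$. For $(r,\eta)=(1,0)$ the pair $(p_*,g_*)$
is a solution, because each left side is a multiple of the conjugate of
$\sum_j\lambda_j\zeta_j^k=0$.

The differential with respect to $(p,g)$ is onto at this solution. Indeed, since
$p_*(\zeta_j)\ne0$, we may take as local coordinates $p\in\Pol$ and the
restriction $X\in\mathcal V$ of $pg$. For $(r,\eta)=(1,0)$ the left sides become
the linear forms $\int X\overline{Qz^k}\,d\mu$ and
$\int(p-X)\overline{z^k}\,d\mu$. The first $N$ can be given arbitrary values by
the choice of $X$, and then the last $N$ by the choice of $p$.

The left sides of \eqref{two} and their differentials are continuous in
$(p,g,r,\eta)$, up to $r=1$. The implicit function theorem therefore gives
solutions close to $(p_*,g_*)$ for all $(r,\eta)$ close to $(1,0)$. They still
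satisfy $p\ne0$ and $|1-g|<\rho|g|$. Fix such an $r<1$, and let $\Phi$ be the
density of $\mu_r$ divided by $|h|^4$. The first equations in \eqref{two} are
\eqref{orth}, so Lemma \ref{l3} gives a small-bias sequence satisfying
\eqref{dom}. The other equations give
\[
\int E_{\theta_0}\,\overline{h^2z^k}\,\Phi_\eta
=\eta\int p(1-g)\,\overline{z^kP_{\hth}/P}\;|h|^4\Phi=0 .
\]
By \eqref{landau}, the partial derivatives of $T_\theta$ at $\theta_0$ lie in
$h^2\Pol$. Thus $\theta_0$ is a critical point of $J_0$. By parts 1) and 2) of
Lemma \ref{l2}, it is the unique global minimizer for small $\eta$.
\end{proof}

\section{Accuracy of the bias criterion for CLOE under white excitation}

The spectra of section 3 were chosen adversarially. We now take $\Phi\equiv1$
and no regressor filtering, so that $Q=1/h$. Let $K_{\rm w}$ be the loss factor
of $J_2$, defined as before but with $\Phi_n\equiv1$. Norms and inner products
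in this section are those of $L^2$.

\subsection{An estimate independent of the model order}

\begin{lemma}\label{l4}
Let $h$ and $1/h$ be stable and monic, with $|\arg h|\le\alpha<\pi/8$ on the
circle. Let $f$ be stable, with $f(0)=0$, and assume that $hf$ is orthogonal to
$h\Pol$. Then, for every $p\in\Pol$,
\[
\|f\|^2\le\Bigl(1+\frac{7\sin^4\alpha}{\cos4\alpha}\Bigr)\|f+hp\|^2 .
\]
\end{lemma}

\begin{proof}
The cases $\alpha=0$ and $f=0$ are trivial. Assume that $\|f\|=1$, and let
$v=hp$ be a unit vector of $h\Pol$. We shall bound $\gamma=\langle f,v\rangle$.

By assumption $|h|^2f=f_-+f_+$, where $f_-$ contains only powers $z^k$ with
$k\le0$, and $f_+$ only powers with $k>N$. Put
\[
\vartheta=\arg h,\qquad w=\overline h/h=e^{-2i\vartheta},\qquad
a=f_-/\overline h^{\,2}.
\]
Then $a$ contains only powers with $k\le0$, and $f-wa=f_+/|h|^2$. Comparing
Fourier supports, we obtain
\begin{gather*}
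\langle f,a\rangle=\langle v,a\rangle=0,\qquad
\langle f-wa,v\rangle=\langle f_+/h,p\rangle=0,\\
\langle w(f-wa),a\rangle=\langle f_+/h^2,a\rangle=0 .
\end{gather*}
All these inner products are real. Thus $\gamma=\langle a,\overline wv\rangle$
and $\langle a,wf\rangle=\int|a|^2\cos4\vartheta$. Let $c=\cos2\alpha$,
$C=\cos2\vartheta\in[c,1]$, and
\[
b=\overline wv+wf-c(v+f)=(C-c)(v+f)+i\sin2\vartheta\,(v-f).
\]
Since $\cos4\vartheta>0$, the relations above give
\begin{equation}\label{gam}
\gamma=\langle a,b\rangle-\int|a|^2\cos4\vartheta
\le\int\frac{|b|^2}{4\cos4\vartheta}.
\end{equation}

Put $\xi_1=(1-c)^2$ and $\xi_2=(1-c^2)/(2c^2-1)$. From
$0\le(C-c)/(1-c)\le(C+c)/(1+c)$ we get
\[
\frac{(C-c)^2}{\xi_1}+\frac{1-C^2}{\xi_2}
\le\frac{C^2-c^2+(1-C^2)(2c^2-1)}{1-c^2}=2C^2-1=\cos4\vartheta .
\]
By the Cauchy--Schwarz inequality,
$|b|^2\le\cos4\vartheta\,(\xi_1|v+f|^2+\xi_2|v-f|^2)$. Then \eqref{gam} yields
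$2\gamma\le\xi_1(1+\gamma)+\xi_2(1-\gamma)$. The same holds for $-v$, so
\[
|\gamma|\le\gamma_0:=\frac{\xi_1+\xi_2}{2+\xi_2-\xi_1}<1 .
\]
The squared distance from $f$ to $h\Pol$ is therefore at least $1-\gamma_0^2$,
and
\[
\frac1{1-\gamma_0^2}=1+\frac{(\xi_1+\xi_2)^2}{4(1+\xi_2)(1-\xi_1)}
=1+\frac{(1-c)^2}{2c^2-1}\cdot\frac{(1+c-c^2)^2}{c(2-c)} .
\]
Finally $(1-c)^2=4\sin^4\alpha$ and $2c^2-1=\cos4\alpha$. The last fraction is
less than $7/4$, since $1+c-c^2\le5/4$ and $c(2-c)>9/10$ for
$1/\sqrt2<c\le1$.
\end{proof}

\subsection{The phase threshold}

\begin{theorem}\label{t3}
Consider the unfiltered scheme under white excitation.

1) For every minimal nominal model and every stabilizing controller with
$\alpha<\pi/8$,
\[
K_{\rm w}\le1+\frac{7\sin^4\alpha}{\cos4\alpha}.
\]

2) Fix any minimal model $B/A$ such that $B/z$ has no zero in $\disc$. Taking
the supremum over the stabilizing controllers, of any order, for which
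$\alpha\le\beta$, one has
\[
\sup K_{\rm w}\ge1+\frac{2\sin^4\beta}{\cos4\beta}\quad\text{if }0<\beta<\frac\pi8,
\qquad\qquad
\sup K_{\rm w}=+\infty\quad\text{if }\beta\ge\frac\pi8 .
\]
\end{theorem}

\begin{proof}
1) For large $n$ the point $\hth_n$ is minimal, so \eqref{stat} says that
$E_{\hth_n}$ is orthogonal to $h_{\hth_n}\Pol$. The largest phase of
$h_{\hth_n}$ tends to $\alpha$. Lemma \ref{l4} thus applies to $h_{\hth_n}$ and
$f=E_{\hth_n}/h_{\hth_n}$, and $\|f\|^2=J_2(\hth_n)$. By \eqref{landau}, with
$\theta_n$ as nominal model,
\[
Q_{\theta_n}E_{\theta_n}=(P_{\theta_n}/P_{\hth_n})f+h_{\hth_n}p
\quad\text{for some }p\in\Pol .
\]
Hence $J_2(\theta_n)^{1/2}\ge\|f+h_{\hth_n}p\|-o(1)\|f\|$, and the bound
follows.

2) It is enough to treat $0<\beta\le\pi/8$. We use the classical map of the disc
onto a sector,
\[
\chi(z)=\Bigl(\frac{1+z}{1-z}\Bigr)^{2\beta/\pi}.
\]
Almost everywhere on the circle, $|\arg\chi|=\beta$. If $j\beta<\pi/2$, then
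$\chi^j$ belongs to the Hardy space $H^1$, and $\re\int\chi^j=1$ gives
\begin{equation}\label{mom}
\int|\chi|^j=\frac1{\cos j\beta},\qquad\text{and in particular}\qquad
\int\chi|\chi|^2=\frac{\cos\beta}{\cos3\beta}.
\end{equation}
For $\beta=\pi/8$, on the other hand, $\int|\chi|^4=\infty$. The Fej\'er means
$\chi_n$ of $\chi$ are monic real polynomials. Being averages of $\chi$, they
have positive real part and phase at most $\beta$. They converge to $\chi$
almost everywhere, and in $L^j$ whenever $j\beta<\pi/2$.

Let $h(z)=\chi_n(z^N)$, and take the controller
\[
S=\frac{Bh}{b_1z},\qquad R=\frac{1-Ah}{b_1z}.
\]
Then $P=B/(b_1z)$ has no zero in $\disc$ and $S/P=h$, so $\alpha\le\beta$.

Let $H$ be the part of the trigonometric polynomial $|h|^2$ made of the powers
$z^k$ with $k\ge0$. Put
\[
L_n=\frac{\|h\|^2\|H\|^2}{\langle h,H\rangle^2}
=\frac{\int|h|^2\,\Bigl(\int|h|^4+\bigl(\int|h|^2\bigr)^2\Bigr)}
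{2\bigl(\int h|h|^2\bigr)^2}.
\]
These integrals are the same for $h$ and for $\chi_n$. If $\beta=\pi/8$, then
$L_n\to\infty$ by \eqref{mom} and Fatou's lemma. If $\beta<\pi/8$, put
$c=\cos2\beta$. Since $\cos3\beta=(2c-1)\cos\beta$, \eqref{mom} gives
\[
L_n\to\frac{(2c-1)^2(3c^2-1)}{2c^3(2c^2-1)}
=1+\frac{(1-c)^2\bigl(1+2(1-c)(2c^2-1)\bigr)}{2c^3(2c^2-1)}
\ge1+\frac{2\sin^4\beta}{\cos4\beta}.
\]

It remains to show that $K_{\rm w}\ge L_n$ whenever $L_n>1$. Let
\[
f=h-\frac{\langle h,H\rangle}{\|H\|^2}H,\qquad\tau=-\frac{\|f\|^2}{\|h\|^2}.
\]
Then $\langle f,h\rangle=\|f\|^2=\|h\|^2(1-1/L_n)>0$, and so
$\|f+\tau h\|^2=\|f\|^2/L_n$. The polynomial $e=zhf$ is orthogonal to $h\Pol$.
Indeed, $\langle e,hz^k\rangle=\int z^{1-k}|h|^2f$ equals
$\langle f,H\rangle=0$ for $k=1$. It vanishes for $2\le k\le N$ because
$|h|^2f$ is a function of $z^N$.

Define $\hth$ by $p_{\hth}=\eta\tau z$. Let $e_\eta$ be $e$ minus its orthogonal
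projection on $h_{\hth}\Pol$, so that $e_\eta\to e$ uniformly as $\eta\to0$.
Since $1/h$ is stable, the systems $T=T_{\hth}+\eta e_\eta$ form a small-bias
sequence. The point $\hth$ is stationary, with $E_{\hth}=\eta e_\eta$ and
$E_{\theta_0}=\eta(e_\eta+\tau zhh_{\hth})$. Therefore
\[
\frac{J_2(\hth)}{J_2(\theta_0)}\longrightarrow
\frac{\|f\|^2}{\|f+\tau h\|^2}=L_n .\qedhere
\]
\end{proof}

For $\alpha\le\pi/8$, the loss factor of $J_1$ is at most
$1/\cos^2(\pi/8)<1.18$ for all spectra, whereas that of $J_2$ is unbounded even
for white excitation. The same construction with $(2+\chi)/3$ in place of $\chi$
shows that it stays unbounded under the usual convergence condition that
$S/P-1/2$ be strictly positive real.

For small phases, however, white excitation breaks the tie of Corollary \ref{c1}
in favour of \cite{VB18}. Repeat the last step of the proof for $J_0$, with
$e=z(h^2-\langle h^2,h\rangle h/\|h\|^2)$ and $\tau=-\|e\|^2/\|h^2\|^2$. The
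ratio $J_0(\hth)/J_0(\theta_0)$ tends to
$\|h^2\|^2\|h\|^2/\langle h^2,h\rangle^2$. For $\beta<\pi/8$, the limit of this
quantity as $n\to\infty$ is
\[
\frac{(2c-1)^2}{c(2c^2-1)}=1+\frac{(1-c)(2c^2-2c+1)}{c(2c^2-1)}
\ge1+\frac{\sin^2\beta}{\cos4\beta}.
\]
Thus the worst excess is at least of order $\beta^2$ for $J_0$, and only of
order $\beta^4$ for $J_2$. Table \ref{tab} collects the results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
CRITERION & ALL SPECTRA ($\alpha<\pi/2$) & WHITE EXCITATION ($\beta<\pi/8$)\\
\hline
$J_0$ \cite{KL} & $1/(1-\delta(Q)^2)$ & at least $1+\sin^2\beta/\cos4\beta$\\
\hline
$J_1$ & $1/\cos^2\alpha$ (optimal) & at most $1/\cos^2\beta$\\
\hline
$J_2$ \cite{VB18} & $1/(1-\delta(Q)^2)$ &
$1+C\sin^4\beta/\cos4\beta$, with $2\le C\le7$\\
\hline
\end{tabular}
\caption{Loss factors. The last column is the supremum over the controllers with
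$\alpha\le\beta$, for unfiltered CLOE and a model as in part 2) of Theorem
\ref{t3}.}
\label{tab}
\end{table}

Feedback is needed in part 2). In open loop, the space $\Pol/A_{\hth}$ is
invariant under $v\mapsto v/z-v'(0)$, the adjoint of multiplication by $z$ on
strictly causal functions. This is a standard device in adaptive filtering
\cite{Re}. If $E_{\hth}$ is orthogonal to this space, then so is
$A_{\hth}E_{\hth}$, and the proof of part 1) gives $K_{\rm w}=1$.

\section{Examples}

Consider OLOE with $n_a=n_b=1$ and the nominal model $z/(1-az)$, $0<a<1$. Here
$\sin\alpha=a$ and $\delta(Q)=\min_c(|1-c|+|c|a)=a$. The criteria $J_0$, $J_1$
and $J_2$ all have loss factor $1/(1-a^2)$, and no weight does better. Part 2)
of Theorem \ref{t2} applies. For $a=0.99$ we have $\cos\alpha<1/7$. There are
therefore systems arbitrarily close to the model set, and input spectra, for
which the PEM misfit is at most one seventh of the PLR misfit at every
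frequency.

The gap between PLR and $J_2$ can also be checked by hand. Take $a=1/2$ and
\[
G=\frac z{1-z/2}+\eta\,(10z-25z^2+26z^3),\qquad\Phi=5+4\cos\omega .
\]
At the nominal model,
\[
E_{\theta_0}\Phi=\eta\,(20-53z^2+80z^3+52z^4).
\]
This is orthogonal to $z$, and also to $z^2/(1-z/2)$ because
$-53+80/2+52/4=0$. So $\theta_0$ is a stationary point, and by Lemma \ref{l2} it
is the only one for small $\eta$. However,
\begin{equation}\label{siv}
\int AE_{\theta_0}\,\overline z\,\Phi=-10\eta .
\end{equation}
Changing $b_1$ by $-2\eta$ therefore lowers $J_2$ by $20\eta^2$, which is a
fixed fraction of $J_2(\theta_0)$.

The vanishing of \eqref{siv} is also one of the equations of the instrumental
variable method with auxiliary model. The equality of its limit model with that
of OLOE, stated in \cite[Lemma 1 and (27)]{VB26b}, thus needs a restriction on
the input. The simulations of \cite{VB26b} use white input, and they agree with
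the last remark of section 4.

Finally, the controller used in the simulations of \cite{KL,VB18} has
$S=(1-z)(1+0.3717z)$. For unfiltered CLOE, $1/Q=S/P$ vanishes at $z=1$, so
$\alpha\ge\pi/2$. By Corollary \ref{c1}, every weight has an infinite loss
factor at every minimal model that this controller stabilizes. This does not
conflict with those simulations, which concern one system and one spectrum. For
F-CLOE, a finite loss factor is available exactly when $D/P$ is strictly
positive real.

\section{Conclusion}

For output error schemes with small bias, the worst-case accuracy of a weighted
criterion over all excitation spectra is $1/(1-\delta(Q/W)^2)$. By this measure
the equivalent prediction error does not improve on the PEM criterion. When
$1/Q$ is strictly positive real, applying half of its correction, in decibels,
achieves the best possible factor $1/\cos^2\alpha$. Otherwise no weight has a
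finite factor. A better fit at high frequency is not a general property of PLR.
For unfiltered CLOE under white excitation, the equivalent prediction error
criterion has a relative excess of order at most $\alpha^4$ for small $\alpha$,
uniformly in the model order, and its uniform guarantee ends at $\alpha=\pi/8$.
Below this threshold we have determined the worst excess only up to a constant
factor.

\appendix
\section*{Appendix}

\noindent\textbf{(F1)} A family of vectors of $\mathbb R^d$ is \emph{positively
spanning} if every nonzero linear form is negative on at least one of them. By
compactness of the sphere of linear forms, such a family has a finite positively
spanning subfamily, and a finite positively spanning family remains so under
small perturbations. Positive rescalings do not affect the property. The cone
generated by a finite positively spanning family $(V_j)$ is closed and lies in
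no half-space, so it is $\mathbb R^d$. In particular it contains $-\sum V_j$,
and therefore $\sum m_jV_j=0$ for some coefficients $m_j$ that are all strictly
positive.

\medskip
\noindent\textbf{(F2)} The average of the two Poisson kernels of radius $r<1$
centred at $\pm\omega_0$ is a rational spectrum. If $f$ is bounded, measurable,
even and continuous at $\omega_0$, then its integral against this spectrum tends
to $f(\omega_0)$ as $r\to1$.

\medskip
\noindent\textbf{(F3)} Let $(\zeta_j)$ be a finite subset of the circle that is
closed under conjugation. Let values $\sigma_j$ with $|\sigma_j|<\rho$ be given,
conjugate at conjugate nodes. Then some real polynomial $\sigma$ satisfies
$\sigma(\zeta_j)=\sigma_j$ and $\|\sigma\|_\infty<\rho$. To see this, put
$\pi_j(z)=((1+\bar\zeta_jz)/2)^M$ and look for $\sigma=\sum c_j\pi_j$. As
$M\to\infty$, the matrix $(\pi_j(\zeta_l))$ tends to the identity and
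$\sup_{|z|=1}\sum_j|\pi_j(z)|\to1$. For large $M$ the interpolation problem thus
has a unique solution, with $c_j\to\sigma_j$, and its norm is less than $\rho$.
Its coefficients are real by uniqueness and symmetry.

\begin{thebibliography}{99}

\bibitem{AJ} B.D.O. Anderson, C.R. Johnson, ``On reduced-order adaptive output
error identification and adaptive IIR filtering'', \emph{IEEE Transactions on
Automatic Control}, \textbf{27}, 1982.

\bibitem{Ga} S. Garatti, ``A counterexample to the uniqueness of the asymptotic
estimate in ARMAX model identification via the correlation approach'',
\emph{Systems and Control Letters}, \textbf{74}, 2014.

\bibitem{GR} K.E. Gustafson, D.K.M. Rao, \emph{Numerical Range}, Springer, 1997.

\bibitem{HFK} F. Hansen, G. Franklin, R. Kosut, ``Closed-loop identification via
the fractional representation: experiment design'', \emph{Proceedings of the
American Control Conference}, 1989.

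\bibitem{HS} H. Helson, G. Szeg\H{o}, ``A problem in prediction theory'',
\emph{Annali di Matematica Pura ed Applicata}, \textbf{51}, 107--138, 1960.

\bibitem{KL} A. Karimi, I.D. Landau, ``Comparison of the closed-loop
identification methods in terms of the bias distribution'', \emph{Systems and
Control Letters}, \textbf{34}, 159--167, 1998.

\bibitem{LLMK} I.D. Landau, R. Lozano, M. M'Saad, A. Karimi, \emph{Adaptive
Control}, second edition, Springer, 2011.

\bibitem{MPW} W. Mou, A. Pananjady, M.J. Wainwright, ``Optimal oracle
inequalities for solving projected fixed-point equations'', arXiv:2012.05299,
2020.

\bibitem{Re} P.A. Regalia, \emph{Adaptive IIR Filtering in Signal Processing and
Control}, Marcel Dekker, 1995.

\bibitem{RMA} P.A. Regalia, M. Mboup, M. Ashari, ``Existence of stationary
points for pseudo-linear regression identification algorithms'', \emph{IEEE
Transactions on Automatic Control}, \textbf{44}, 1999.

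\bibitem{VB18} B. Vau, H. Bourl\`es, ``Some remarks on the bias distribution
analysis of discrete-time identification algorithms based on pseudo-linear
regressions'', \emph{Systems and Control Letters}, \textbf{119}, 46--51, 2018;
arXiv:1806.06895.

\bibitem{VB26} B. Vau, H. Bourl\`es, ``On the bias distribution of pseudo-linear
regression algorithms for recursive identification'', \emph{International
Journal of Adaptive Control and Signal Processing}, 2026.

\bibitem{VB26b} B. Vau, H. Bourl\`es, ``Connections between instrumental
variable, pseudo-linear regression, and prediction error methods in terms of
their minimized criteria'', arXiv:2611.22349, 2026.

\bibitem{WL} B. Wahlberg, L. Ljung, ``Design variables for bias distribution in
transfer function estimation'', \emph{IEEE Transactions on Automatic Control},
\textbf{31}, 134--144, 1986.

\end{thebibliography}

\end{document}
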